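# An Approximation Scheme for the Optimal Robust Classifier of Any Gaussian Mixture

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian mixtures are the standard model in the theory of adversarial robustness, and they have recently been used to certify classifiers on pretrained latent spaces. Yet the optimal robust classifier of a Gaussian mixture is known only in special cases, such as two classes with a common covariance. We give an approximation scheme for the general case. For $K$ components in dimension $d$ and any accuracy $\eta>0$, it uses $O_{K,\eta}(d^3)$ operations. It returns a classifier whose certified $\ell_2$ risk at radius $(1-\eta)\epsilon$ is at most $\eta$ above the smallest robust risk of any classifier at radius $\epsilon$. The means, covariances, weights and radius are arbitrary. The algorithm rests on a structure theorem: robust classification of a Gaussian mixture reduces to an independent set problem whose size does not depend on $d$. The resulting classifier is built from a dimension-free number of quadratic functions. On an approximately Gaussian-mixture latent space, it certifies almost as much as the best possible classification head.

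## 1 Introduction

A certified defense proves that a prediction survives every perturbation of a given size. It does not say whether another classifier could have certified much more. That comparison requires the adversarial Bayes risk, the smallest robust risk of any classifier. This risk cannot be minimized point by point, because the decision at one input constrains the decisions nearby.

The difficulty is already present for Gaussian mixtures. Optimal robust classifiers are known for two classes with a common covariance [2, 3], for two univariate classes [16], and for certain isotropic models with two or three classes [6]. Emmanouilidis et al. [8] recently made general mixtures the basis of a certification pipeline. They fit a mixture to the latent space of a pretrained encoder and certify its quadratic discriminant rule, called ELLIPS. They note that finding the optimal robust classifier of a general mixture is open. We address this question:

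> *How robust can a classifier for an arbitrary Gaussian mixture be, and can such a classifier be found and certified in time polynomial in the dimension?*

**Key idea.** Gaussians that an adversary can confuse differ in only three ways.

- They can differ arbitrarily in a bounded number of directions.
- They can differ slightly in very many directions. A bounded number of quadratic statistics captures these differences.
- They can differ in directions whose variance is far below $\epsilon^2$. These differences add a fixed amount to the squared length of every attack between two components.

**Our approach.** We partition each component into boundedly many cells according to these statistics. Distant cells are separated by explicit quadrics, which gives a classifier. For the converse, we resample the statistics of a point while keeping the rest of its randomness, in the same way for all interacting components. This turns any robust classifier into a selection of mutually distant cells with almost the same accuracy.

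**Contributions.**

1. *A dimension-free characterization.* The adversarial Bayes risk is determined, to any accuracy, by a weighted graph of size independent of $d$ (Theorem 3.1).
2. *A certified approximation scheme.* We compute a classifier that approaches this risk in time cubic in $d$ (Theorem 4.1). The slack in the radius can be removed outside a small set of radii (Corollary 4.2).
3. *A limit on the dependence on $K$.* No such scheme is also polynomial in $K$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Proposition 4.3).
4. *Near-optimal heads for pretrained encoders.* The guarantee transfers to approximately Gaussian-mixture latent spaces (Corollary 5.1).

## 2 Preliminaries and Background

### 2.1 Setup & Preliminaries

A *labeled Gaussian mixture* has components $P_i=\mathcal N(\mu_i,\Sigma_i)$ on $\mathbb R^d$ with $\Sigma_i\succ0$, weights $\pi_i$ and labels $y_i$, for $i\in[K]$. Components may share a label, so each class may itself be a mixture. We write $|\cdot|$ for the Euclidean norm and $\mathbb B(x,\epsilon)$ for the closed ball. The robust risk of a Borel classifier $g$ and the adversarial Bayes risk are

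$$R(g,\epsilon)=\sum_i\pi_iP_i\{x:\ g(x')\ne y_i\text{ for some }x'\in\mathbb B(x,\epsilon)\},\qquad R^*(\epsilon)=\inf_gR(g,\epsilon).$$

A *quadratic* is a polynomial of degree at most two.

**Definition 2.1 (Max–min quadratic classifier).** Take $N$ labeled indices and, for each pair $C,C'$ with different labels, quadratics $\psi_{CC'}=-\psi_{C'C}$. The associated classifier of size $N$ assigns to $x$ the label of an index $C$ that maximizes $\min_{C'}\psi_{CC'}(x)$.

A point $x$ with label $y$ is *certified at radius $r$* if some index $C$ with label $y$ has $\psi_{CC'}>0$ on $\mathbb B(x,r)$ for every $C'$ with another label. The probability of not being certified is $R_{\rm cert}(g,r)$.

By antisymmetry, a certified point is classified correctly throughout its ball, so $R\le R_{\rm cert}$. Each positivity check is a trust-region problem and can be solved efficiently [14].

We count real arithmetic operations. A Gaussian draw costs one operation and a $d\times d$ eigendecomposition costs $O(d^3)$.

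### 2.2 Prior Art & Closely Related Works

For balanced classes $\mathcal N(\pm\mu,\Sigma)$, Bhagoji et al. [2] show that a linear rule is optimal and that

$$R^*(\epsilon)=\Phi\Big(-\min_{|z|\le\epsilon}|\Sigma^{-1/2}(\mu-z)|\Big),$$

where $\Phi$ is the standard normal distribution function. Dan et al. [3] give statistical rates for this model. Dobriban et al. [6] treat imbalanced isotropic models with two or three classes, and Pydi and Jog [16] allow unequal variances on the line. In all these cases the optimal rule depends on one linear functional.

For general distributions, adversarial risk has optimal transport formulations [2, 9, 16]. These are infinite-dimensional programs, and discretizing the input space takes exponentially many points in $d$. The localization conditions of Pal et al. [15], made explicit for Gaussian mixtures in [8], give upper bounds on $R^*$ that need not be close to it. We know of no earlier approximation scheme polynomial in $d$, even for two Gaussians with arbitrary covariances. Appendix A credits the techniques we use.

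## 3 Necessary and Sufficient Conditions for the Existence of a Robust Classifier for GMMs

A robust classifier amounts to a choice of sets on which it is robustly correct, with differently labeled sets more than $2\epsilon$ apart. The first theorem shows that boundedly many candidate pieces suffice.

**Theorem 3.1.** *For every $K$ and $\eta\in(0,1)$ there is $N=N(K,\eta)$ with the following property. Every labeled Gaussian mixture with $K$ components, in any dimension, and every $\epsilon>0$ determine an explicit vertex-weighted graph with at most $N$ vertices. The largest weight $\mathsf W$ of an independent set in this graph satisfies*

$$R^*\big((1-\eta)\epsilon\big)-\eta\ \le\ 1-\mathsf W\ \le\ R^*(\epsilon)+\eta .$$

The graph is constructed in Appendix C. We first group the components into clusters that the adversary can rarely confuse with one another. In each cluster we extract boundedly many linear and quadratic features. Some are *frozen*, meaning that an attack barely changes them. The others form a *movable* vector $t(x)$. For typical points of components $i$ and $j$ with the same frozen features, the effective squared distance is

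$$\|t(x)-t(x')\|^2+o_{ij}^2 .$$

Here $\|\cdot\|$ is a weighted Euclidean norm, and the offset $o_{ij}$ accounts for all directions of very small variance. The vertices are small cells in feature space, weighted by their probability. Edges join differently labeled cells whose effective distance is too small.

Quadratic features cannot be avoided. For the classes $\mathcal N(0,I)$ and $\mathcal N(0,(1+d^{-1/4})I)$ and fixed $\epsilon$, thresholding $|x|$ has robust risk tending to $0$ as $d\to\infty$. The two laws of any fixed number of linear functionals, however, become indistinguishable in total variation.

## 4 A Provably Near-Optimal Classifier for $\ell_2$ Attacks

The ELLIPS rule can be far from optimal. Take means $\pm(2\epsilon,\sigma^2)$ and common covariance $\operatorname{diag}(\sigma^2,\sigma^8)$, an example of the kind studied in [11]. As $\sigma\to0$, ELLIPS relies on the second coordinate and its robust risk tends to $1$. The sign of the first coordinate has robust risk tending to $0$.

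Our classifier instead takes a heaviest independent set in the graph of Theorem 3.1 and places a quadric between each pair of its differently labeled cells.

### 4.1 Certificate of Robustness and Optimality

**Theorem 4.1 (Main result).** *For every $K$ and $\eta\in(0,1)$ there are $N=N(K,\eta)$ and a randomized algorithm with the following guarantee. Given a labeled Gaussian mixture with $K$ components in $\mathbb R^d$ and $\epsilon>0$, it uses at most $Nd^3$ operations. It returns a max–min quadratic classifier $\hat g$ of size at most $N$ and a number $\hat R$ such that, with probability at least $0.99$,*

$$R_{\rm cert}\big(\hat g,(1-\eta)\epsilon\big)\ \le\ \hat R\ \le\ R^*(\epsilon)+\eta .$$

The comparison is with all classifiers, including those that cannot be evaluated or certified efficiently. Requiring an efficient certificate therefore costs arbitrarily little on Gaussian mixtures. The covariances need not commute, and $N$ does not depend on their condition numbers or on the separation of the means.

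### 4.2 Guarantees at the Same Radius

**Corollary 4.2.** *The guarantee $R_{\rm cert}(\hat g,\epsilon)\le R^*(\epsilon)+\eta$ can be achieved in each of the following cases.*

1. *For every mixture and every $\epsilon$ outside a set $E\subset(0,\infty)$ that depends on the mixture and has $\int_E d\epsilon/\epsilon\le\eta$, using $O_{K,\eta}(d^3)$ operations.*
2. *Whenever $\Sigma_i\succeq(\epsilon/A)^2I$ for all $i$, using $O_{K,\eta,A}(d^3)$ operations.*

### 4.3 Dependence on the Number of Components

**Proposition 4.3.** *There is $\eta_0>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm with $K$ as part of its input returns $\hat R\in[R^*((1-\eta_0)\epsilon),\,R^*(\epsilon)+\eta_0]$. This holds even for equal isotropic covariances.*

The complexity of the problem thus comes from the number of components. The dimension contributes only the cost of linear algebra.

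## 5 Generalizing to Pretrained Latent Spaces

Let $f$ be an $L$-Lipschitz encoder and let $P$ be the law of $(f(X),Y)$. The Lipschitz certificate of a head $g$ succeeds at input radius $r$ when $g$ equals $Y$ on $\mathbb B(f(X),Lr)$. Write $\mathrm{CertAcc}(g,r)$ for the probability of this event.

**Corollary 5.1.** *Let $Q$ be a labeled Gaussian mixture with $\mathrm{KL}(P\|Q)\le\delta$. Run the algorithm of Theorem 4.1 on $Q$ with $\epsilon=Lr$. With probability at least $0.99$,*

$$\mathrm{CertAcc}\big(\hat g,(1-\eta)r\big)\ \ge\ \sup_g\mathrm{CertAcc}(g,r)-\eta-\sqrt{2\delta}.$$

The transfer uses Pinsker's inequality, as in [8]. There, one fixed head is compared under $P$ and $Q$. Here the head is compared with every other head under the true latent distribution.

## 6 Conclusion

For a fixed number of components, the optimal robust classifier of an arbitrary Gaussian mixture can be approximated to any accuracy, and certified, in polynomial time. A dimension-free number of quadrics suffices. When a latent distribution is close to a Gaussian mixture, this also determines how much certified accuracy any head can obtain from a given Lipschitz bound on the encoder.

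# Supplemental Material

## A Additional Related Work

Conflict graphs on finite samples appear in [2, 17]. The task here is to find a graph of dimension-free size that represents a whole mixture. Lange et al. [12] learn robust classifiers under Gaussian or strongly log-concave marginals by polynomial approximation. A general Gaussian mixture does not have such a marginal.

Splitting quadratic forms into a low-rank part and an asymptotically normal part follows De, Diakonikolas and Servedio [4]. Expansion (7) below is local asymptotic normality [13]. Both concern the distribution of the features. Robustness also requires matching upper and lower bounds on the distance needed to change them, and these bounds are the main work of the proof. We use the Gaussian transport map of [7]. Discarding thin strips around grid cubes is a familiar device in geometric approximation schemes [10].

## B Limitations

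**Size of the constant.** The bound $N(K,\eta)$ comes from iterated pigeonhole arguments and is very large. The algorithm is not practical, and we report no experiments.

**Form of the guarantee.** The result is an approximation scheme and gives no closed formula. Its error is additive, and the slack in the radius is removed only in the cases of Corollary 4.2. Only $\ell_2$ attacks are treated.

## C Proof of Theorems 3.1 and 4.1

### C.1 Notation

Rescale so that $2\epsilon=1$, and assume $\eta<1/100$. It suffices to prove both theorems with $O(\eta)$ in place of $\eta$. The notation $O(\cdot)$ hides factors that depend only on $K$, while $O_*(\cdot)$ may also depend on $\eta$. We use the following bound, whose covariance term is from [5]:

$$d_{\rm TV}\big(\mathcal N(m,\Sigma),\mathcal N(m',\Sigma')\big)\le\tfrac12|\Sigma^{-1/2}(m-m')|+\tfrac32\|\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}\|_F.\tag{1}$$

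Call sets $C,C'$ *$\rho$-separated* if there are quadratics $f,g$ with

$$f(x)+g(x')\le|x-x'|^2\ \text{ for all }x,x',\qquad \inf_Cf+\inf_{C'}g\ge\rho^2.$$

### C.2 Preparatory Lemmas

**Lemma C.1.**

*(a) If $C,C'$ are $\rho$-separated, some quadratic $\psi$ is positive at all points at distance less than $\rho/2$ from $C$, and negative at all points at distance less than $\rho/2$ from $C'$.*

*(b) Every quadratic $q$ on a Euclidean space satisfies*

$$\big[2q(x)-\tfrac12|\nabla q(x)|^2\big]+\big[-2q(x')-\tfrac12|\nabla q(x')|^2\big]\le|x-x'|^2.\tag{2}$$

*In particular, if $\inf_Cq-\sup_{C'}q\ge D>0$ and $|\nabla q|\le L$ on $C\cup C'$, then $C,C'$ are $(D/L)$-separated.*

*Proof.* (a) Move a constant between $f$ and $g$ so that both infima are at least $\rho^2/2$. Put

$$\psi(z)=\sup_x\{f(x)-2|x-z|^2\}.$$

The quadratic part of $f$ is at most $|x|^2$, so the objective is strictly concave and $\psi$ is a quadratic. For $x\in C$ we have $\psi(z)\ge\rho^2/2-2|x-z|^2$. For $x'\in C'$, the inequality $|x-x'|^2\le2|x-z|^2+2|z-x'|^2$ gives $\psi(z)\le2|z-x'|^2-\rho^2/2$.

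(b) Use the identity $q(x)-q(x')=\langle\frac12(\nabla q(x)+\nabla q(x')),x-x'\rangle$ and $2\langle a,b\rangle\le|a|^2+|b|^2$. For the last claim, apply (2) to $Dq/L^2$. ∎

**Lemma C.2 (Clusters).** *There are a partition of $[K]$ into clusters and sets $Z_i$ with $P_i(Z_i)\ge1-2K\eta$, such that $Z_i,Z_j$ are $\sqrt2$-separated when $i,j$ lie in different clusters.*

*Within a cluster, translate so that the means sum to zero. Let $S$ be the average of $\Sigma_i+\mu_i\mu_i^\top$ over the cluster, with eigenvalues $\sigma_k$. For some $1\le C_1=O_*(1)$, in an eigenbasis of $S$,*

$$\Sigma_i\preceq KS,\quad S+I\preceq C_1(\Sigma_i+I),\quad|(S+I)^{-1/2}\mu_i|\le C_1,\quad\sum_{k,l}\frac{(\Sigma_i-S)_{kl}^2}{\sigma_k\sigma_l+\sigma_k+\sigma_l}\le C_1.\tag{3}$$

*Proof.* Let $p_i$ be the density of $\mathcal N(\mu_i,\Sigma_i+I)$. For $M\succ0$ and symmetric $A$, put

$$[A]_M^2=\operatorname{tr}(AMAM)+2\operatorname{tr}(AMA).$$

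This norm increases with $M$, and $[A]_{cM}\le c[A]_M$ for $c\ge1$. Let $[\cdot]_M^*$ be its dual under the trace pairing. The last sum in (3) is $([\Sigma_i-S]_S^*)^2$.

Set $M_{ij}=\Sigma_i+\Sigma_j+(\mu_i-\mu_j)(\mu_i-\mu_j)^\top$. Link $i$ and $j$ if

$$\int\sqrt{p_ip_j}\ge\eta\qquad\text{and}\qquad[\Sigma_i-\Sigma_j]^*_{M_{ij}}\le6/\sqrt\eta .$$

The clusters are the connected components. We show that every unlinked pair has $\sqrt2$-separated sets of probability at least $1-2\eta$. Intersecting these sets gives $Z_i$.

Suppose the first condition fails. With $\xi\sim\mathcal N(0,I)$, let

$$f(x)=-4\log\mathbb E\sqrt{p_j/p_i}\,(x+\xi),\qquad g(x')=-4\log\mathbb E\sqrt{p_i/p_j}\,(x'+\xi).$$

Then $\mathbb E_{P_i}e^{-f/4}=\mathbb E_{P_j}e^{-g/4}=\int\sqrt{p_ip_j}<\eta$. In particular the Gaussian integrals converge, so $f$ and $g$ are quadratics. By Cauchy–Schwarz, the product of the two expectations over $\xi$ is at least $e^{-|x-x'|^2/4}$. Hence $f(x)+g(x')\le|x-x'|^2$. By Markov's inequality, the sets $\{f\ge1\}$ and $\{g\ge1\}$ have the required probability.

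Suppose the second condition fails. Choose $A$ with $[A]_{M_{ij}}=1$ and $\operatorname{tr}A(\Sigma_i-\Sigma_j)>6/\sqrt\eta$. Let $q(x)=(x-m)^\top A(x-m)$ with $m=(\mu_i+\mu_j)/2$. The means of $q$ under $P_i$ and $P_j$ differ by more than $6/\sqrt\eta$. Under either law, $\operatorname{Var}q\le3$ and $\mathbb E|\nabla q|^2\le2$. Apply Lemma C.1(b) to the sets where $|q-\mathbb Eq|\le\sqrt{3/\eta}$ and $|\nabla q|\le\sqrt{2/\eta}$.

It remains to prove (3). If $r_l$ are the eigenvalues of $(\Sigma_i+I)^{-1}(\Sigma_j+I)$, then

$$-\log\int\sqrt{p_ip_j}=\tfrac18\Big|\Big(\tfrac{\Sigma_i+\Sigma_j}2+I\Big)^{-1/2}(\mu_i-\mu_j)\Big|^2+\tfrac12\sum_l\log\frac{1+r_l}{2\sqrt{r_l}}.$$

Every term is nonnegative. Following paths of links, all matrices $\Sigma_i+I$ in a cluster are comparable within a factor $O_*(1)$, and $|(\Sigma_j+I)^{-1/2}\mu_i|=O_*(1)$. With the definition of $S$, this gives the first three bounds.

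Since $M_{ij}\preceq2KS$, the triangle inequality along paths gives $[\Sigma_i-\Sigma_j]_S^*=O_*(1)$. Since $\mu_i\mu_i^\top\preceq KS$,

$$|\mu_i^\top A\mu_i|\le|(S+I)^{-1/2}\mu_i|\,|(S+I)^{1/2}A\mu_i|\le O_*(1)[A]_S.$$

Averaging over the cluster gives the fourth bound. ∎

Sections C.3–C.5 concern one fixed cluster.

### C.3 Directions of Small Variance

For a threshold $\lambda$, let $\Pi_{>\lambda}$ and $\Pi_{\le\lambda}$ be the spectral projections of $S$. Describe $x$ by

$$h=S^{-1/2}\Pi_{>\lambda}x,\qquad w=\Pi_{\le\lambda}x.$$

With $|h|_S=|S^{1/2}h|$, we have $|x-x'|^2=|h-h'|_S^2+|w-w'|^2$. Write $\mathcal N(m_i,I+H_i)$ for the law of $h$ under $P_i$. The next lemma replaces $w$ by one number for each pair of components.

**Lemma C.3.** *There are $\lambda\le1$ with $1/\lambda=O_*(1)$, numbers $o_{ij}=o_{ji}$, Gaussians $P_i'$ and sets $T_i$ with $P_i'(T_i)\ge1-\eta$ such that the following hold.*

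*(a) One can couple $X\sim P_i$ and $X'\sim P_i'$ so that they have the same $h$, and $|X-X'|\le\eta$ with probability at least $1-\eta$.*

*(b) For $i\ne j$ there are quadratics $f,g$ with*

$$f(x)+g(x')\le|w-w'|^2+4\eta|x-x'|^2,\qquad\inf_{T_i}f+\inf_{T_j}g\ge(1-\eta)o_{ij}^2-\eta.$$

*(c) Let $A_i$ be compact sets with $\operatorname{dist}(A_i,A_j)\ge1$ whenever $y_i\ne y_j$. There are sets $A_i^\flat$ with $P_i(h\in A_i^\flat)\ge P_i(A_i)-3\eta$ such that*

$$\big(|h-h'|_S^2+o_{ij}^2\big)^{1/2}\ge1-5\eta\qquad(h\in A_i^\flat,\ h'\in A_j^\flat,\ y_i\ne y_j).$$

*Proof.* Let $\tau\in(0,1)$. It will be chosen small in terms of $K$ and $\eta$, and the constants in this proof do not depend on it.

**Choice of $\lambda$.** Let $E_{kl}$ be the $(k,l)$ term of the last sum in (3), summed over $i$. Put $\Theta(\lambda)=\sum_{k,l:\sigma_l>\lambda}E_{kl}\lambda/\sigma_l$. Summing geometric series gives $\sum_{j\ge1}\Theta(\tau^22^{-j})\le2KC_1$. So some $\lambda=\tau^22^{-j}$ with $j\le\lceil\tau^{-4}\rceil$ has $\Theta(\lambda)=O_*(\tau^4)$. Fix this $\lambda$.

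Under $P_i$, let $n_i=\mathbb Ew$ and $G_i=\operatorname{Cov}(w,h)$, and put $W_i=G_i\Pi_{>\lambda/\tau^2}$. The entries of $G_i$ are $(\Sigma_i-S)_{kl}/\sqrt{\sigma_l}$ for $\sigma_k\le\lambda<\sigma_l$. For these indices, $\sigma_k\sigma_l+\sigma_k+\sigma_l\le3\sigma_l$. Also $\operatorname{Cov}w\preceq K\lambda I$ and $\operatorname{Cov}h\preceq KI$. Hence $|n_i|=O_*(1)$ and

$$\|G_i\|_F^2\le3C_1,\qquad\|G_i\|_{\rm op}\le K\sqrt\lambda,$$

$$\|G_i-W_i\|_F^2\le3\tau^{-2}\Theta(\lambda)=O_*(\tau^2),\qquad\lambda\|H_i\|_F^2\le KC_1\lambda+2\Theta(\lambda)=O_*(\tau^2).$$

The definition of $W_i$ and the third bound in (3) give

$$\|W_iS^{-1/2}\|_{\rm op}\le K\tau,\qquad\sqrt\lambda\,\|W_iS^{-1/2}\|_F=O_*(\tau),\qquad|W_im_j|=O_*(\tau).\tag{4}$$

**Part (a).** Gaussian regression gives $w=n_i+G_i(I+H_i)^{-1}(h-m_i)+\xi_i$. Here $\xi_i\sim\mathcal N(0,\Xi_i)$ is independent of $h$, and $0\prec\Xi_i\preceq K\lambda I$. Define $P_i'$ by replacing $w$ with $n_i+W_ih+\xi_i$. The difference is

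$$-G_i(I+H_i)^{-1}H_i(h-m_i)+(G_i-W_i)(h-m_i)-W_im_i.$$

Since $\|G_i(I+H_i)^{-1/2}\|_{\rm op}^2\le K\lambda$, each term has $L^2$ norm $O_*(\tau)$. This proves (a) for small $\tau$.

**The offsets.** Put $\Delta=W_i-W_j$ and $z_{ij}(h)=n_i-n_j+\Delta h$. Let $T\succ0$ solve $T\Xi_iT=\Xi_j$. Define

$$e_{ij}^2=|n_i-n_j|^2+\|\Delta\|_F^2,\qquad b_{ij}^2=\mathbb E|\xi_i-T\xi_i|^2,\qquad o_{ij}^2=e_{ij}^2+b_{ij}^2.$$

Under any component $k$, the vector $z_{ij}(h)$ is Gaussian with mean $n_i-n_j+O_*(\tau)$. Its covariance has operator norm $O_*(\tau^2)$. Its trace is $\|\Delta\|_F^2+O_*(\tau)$, because $|\operatorname{tr}\Delta H_k\Delta^\top|\le\|\Delta\|_{\rm op}\|\Delta\|_F\|H_k\|_F$. Therefore

$$\mathbb E\big||z_{ij}(h)|^2-e_{ij}^2\big|=O_*(\tau).\tag{5}$$

**Part (b).** Write $z=z_{ij}$. Regard $\xi=w-n_i-W_ih$ and $\xi'=w'-n_j-W_jh'$ as affine functions of $x$ and $x'$. Then

$$w-w'=z(h)+\xi-\xi'+W_j(h-h').$$

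If $K\tau\le\eta$, (4) gives $|z(h)+\xi-\xi'|^2\le|w-w'|^2+3\eta|x-x'|^2$. The left side equals

$$|z(h)|^2+2\langle z(h),\xi\rangle-2\langle z(h'),\xi'\rangle-2\langle h-h',\Delta^\top\xi'\rangle+|\xi-\xi'|^2 .$$

We bound the two terms that involve both points by

$$2\langle h-h',\Delta^\top\xi'\rangle\le\eta|x-x'|^2+\eta^{-1}|S^{-1/2}\Delta^\top\xi'|^2,\qquad2\langle\xi,\xi'\rangle\le\xi^\top T\xi+\xi'^\top T^{-1}\xi'.$$

The first inequality in (b) then holds for

$$f=|z(h)|^2+2\langle z(h),\xi\rangle+\xi^\top(I-T)\xi,$$

$$g=-2\langle z(h'),\xi'\rangle-\eta^{-1}|S^{-1/2}\Delta^\top\xi'|^2+\xi'^\top(I-T^{-1})\xi'.$$

Under $P_i'$ and $P_j'$, the last terms of $f$ and $g$ have means adding up to $b_{ij}^2$. Each has variance at most $2K\lambda b_{ij}^2$. The term $|z(h)|^2$ is controlled by (5). The other three terms have $L^1$ norm $O_*(\tau)$, by independence and (4).

Let $T_i$ be the set where all the deviations involving component $i$ are within a sufficiently large factor $O_*(1)$ of these bounds. Markov's inequality gives $P_i'(T_i)\ge1-\eta$. On $T_i\times T_j$ we have $f+g\ge o_{ij}^2-O_*(\tau)(1+b_{ij})$. This proves (b) for small $\tau$.

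**Part (c).** Let $A_i^+$ be the closed $\eta$-neighborhood of $A_i$. Define $A_i^\flat$ as the set of $h$ such that $P_i'(A_i^+\mid h)\ge\eta$ and $|z_{ij}(h)|\le e_{ij}+\eta$ for all $j$. Its probability is as claimed, by (a) and (5).

Fix $h\in A_i^\flat$ and $h'\in A_j^\flat$ with $y_i\ne y_j$. Let $D$ and $D'$ be the sets of values of $\xi_i$ and $\xi_j$ that complete them to points of $A_i^+$ and $A_j^+$. The variable $\operatorname{dist}(\xi_i,D)$ vanishes with probability at least $\eta$. By the Gaussian Poincaré inequality its variance is at most $K\lambda$. Its mean is therefore at most $\sqrt{K\lambda/\eta}\le\eta/2$. The same holds for $D'$.

Put $\zeta=z_{ij}(h)+W_j(h-h')$, so that $|\zeta|\le e_{ij}+\eta+\eta|h-h'|_S$. Taking expectations under the coupling $\xi_j=T\xi_i$ gives

$$\operatorname{dist}(\zeta+D,D')\le(|\zeta|^2+b_{ij}^2)^{1/2}+\eta.$$

Consequently

$$1-2\eta\le\operatorname{dist}(A_i^+,A_j^+)\le(1+\eta)\big(|h-h'|_S^2+o_{ij}^2\big)^{1/2}+2\eta,$$

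which proves (c). ∎

### C.4 Construction of the Features

By (3), some $C_2=O_*(1)$ with $C_2\ge4KC_1$ bounds all $\|H_i\|_F$ and $|m_i|$.

**Parameters.** Given $\beta\le1/(4C_1)$, set

$$n_\infty=\Big\lceil2+\frac{\log(1/\eta)}{\log(1+\eta)}\Big\rceil,\qquad k_\infty=Kn_\infty(1+C_2^2/\beta^2)+Kn_\infty^2,$$

$$\alpha=\frac{\eta}{C_2k_\infty},\qquad\alpha'=\frac{\eta\alpha}{k_\infty},\qquad\Lambda=\alpha'^{-2}.$$

We also use a second threshold $\beta'<\beta$. Below, *bounded* means bounded in terms of $K,\eta,\beta$. The symbols $o(1)$ and $o_P(1)$ refer to $\beta'\to0$ with these three numbers fixed, uniformly in $d$ and in the mixture. Fix a function $\beta\mapsto\beta'$ that makes every $o(1)$ error below at most $\eta$.

Iterate this function, starting from $1/(4C_1)$. The resulting intervals $(\beta',\beta]$ are disjoint. Among the first $\lceil KC_2^2/\eta^2\rceil$ of them, there is one such that the eigenvalues of the $H_i$ with absolute value in it have squares summing to at most $\eta^2$. We use that pair $(\beta',\beta)$. It comes from a finite list determined by $K$ and $\eta$.

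**Bins.** Put $s_p=\lambda(1+\eta)^{p-1}$, and let $n$ be the first index with $s_n\ge\Lambda/\eta$. Let $\Pi_p$ be the spectral projection of $S$ on $(s_p,s_{p+1}]$ for $p<n$, and on $(s_n,\infty)$ for $p=n$. Define

$$S_0=\sum_{p\le n}s_p\Pi_p,\qquad\Gamma=\sum_{p<n}s_p^{-1}\Pi_p.$$

Then $S_0\preceq S$, and $S\preceq(1+\eta)S_0$ on the bins $p<n$. Call bin $p$ *frozen* if $s_p>\Lambda$. At most $n_\infty$ bins are frozen.

**Linear features.** Split $H_i=H_i^{\rm big}+H_i^{\rm mid}+H_i^{\rm small}$ according to whether the absolute value of an eigenvalue is above $\beta$, in $(\beta',\beta]$, or at most $\beta'$. Let $V_0$ be spanned by the $m_i$ and the ranges of the $H_i^{\rm big}$. Put $V=\sum_p\Pi_pV_0$, and let $U$ be its orthogonal complement in $h$-space. Both spaces are invariant under every $\Pi_p$, and $\dim V$ is bounded.

Write $h=v+u$ with $v\in V$ and $u\in U$. Split $v=v^0+v^\infty$, where $v^\infty$ is the part in the frozen bins.

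**Quadratic features.** Give symmetric matrices on $U$ the inner product $\frac12\operatorname{tr}AA'$. Decompose $\Pi_UH_i^{\rm small}\Pi_U$ into symmetric blocks $H_i^{pq}$, one for each unordered pair of bins. For each pair, take the left singular vectors of the map $(a_i)\mapsto\sum_ia_iH_i^{pq}$ whose singular values exceed $\eta/n$.

This gives boundedly many orthonormal matrices $Q_l$. Each is supported on one block and has $\|Q_l\|_{\rm op}\le2\sqrt K\beta'n/\eta=o(1)$. Set

$$Q(\theta)=\sum_l\theta_lQ_l,\qquad F_l(u)=\tfrac12(u^\top Q_lu-\operatorname{tr}Q_l).$$

Call $l$ *frozen* if both of its bins are frozen, and *movable* otherwise. Superscripts $\infty$ and $0$ denote these two groups of coordinates. The movable and frozen feature vectors are

$$t(h)=(v^0,F^0(u)),\qquad t^\infty(h)=(v^\infty,F^\infty(u)).$$

The frozen vector has dimension at most $k_\infty$. In orthonormal coordinates, tile its space by cubes $\kappa$ of side $\alpha$. Let $\kappa^-$ be the set of points of $\kappa$ at distance at least $\alpha'$ from its boundary.

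**A product approximation.** Let $Q(\theta_i)$ be the projection of $\Pi_UH_i^{\rm small}\Pi_U$ on the span of the $Q_l$. Then $|\theta_i|\le C_2$ and

$$\|H_i-H_i^{\rm big}-Q(\theta_i)\|_F\le\eta+2\beta'\sqrt{\dim V}+\sqrt2\,\eta=O(\eta).$$

This difference is supported on the kernel of $H_i^{\rm big}$. That subspace is invariant under $H_i$, and $I+H_i\succeq I/2$ on it. By (1), the law of $h$ is within $O(\eta)$ in total variation of

$$\hat P_i=\mathcal N\big(m_i,\,I+H_i^{\rm big}+Q(\theta_i)\big).$$

Under $\hat P_i$, the vectors $v$ and $u$ are independent, and $u$ has law $\gamma_i=\mathcal N(0,I+Q(\theta_i))$.

**The cost of moving a feature.** For each movable $l$, define $c_l\ge\lambda/2$ by $\Gamma Q_l+Q_l\Gamma=Q_l/c_l$. Equip movable feature vectors with the norm

$$\|(v^0,\delta)\|^2=|S_0^{1/2}v^0|^2+\sum_lc_l\delta_l^2,$$

and abbreviate $\|(0,\delta)\|$ to $\|\delta\|$. With $c\delta=(c_l\delta_l)_l$, put $B(\delta)=\Gamma Q(c\delta)$. Then $B(\delta)+B(\delta)^\top=Q(\delta)$.

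If $\{p_l,q_l\}$ is the block of $l$, orthonormality gives

$$\operatorname{tr}\big(S_0^{-1}Q(c\delta)^2\big)=\sum_lc_l^2\delta_l^2\big(s_{p_l}^{-1}+s_{q_l}^{-1}\big)\le(1+\eta)\|\delta\|^2.$$

Indeed, $c_l(s_{p_l}^{-1}+s_{q_l}^{-1})=1$ unless one of the two bins is $n$. In that case it equals $1+c_l/s_n$, and $c_l\le\Lambda\le\eta s_n$.

Call a matrix *diffuse* if its Frobenius norm is bounded and its operator norm is $o(1)$. A product of two diffuse matrices has Frobenius norm $o(1)$, and a product of three has trace norm $o(1)$. So for diffuse $A,A',A'',H$ and $u\sim\mathcal N(0,I+H)$,

$$u^\top AA'u=\operatorname{tr}AA'+o_P(1),\qquad u^\top AA'A''u=o_P(1).\tag{6}$$

In particular, under every such law, the following set has probability $1-o(1)$:

$$\mathcal G=\big\{u:\ |Q_lu|\le2\text{ for all }l,\quad|S_0^{-1/2}Q(c\delta)u|^2\le(1+2\eta)\|\delta\|^2\text{ for all }\delta\big\}.$$

The second condition is a matrix inequality of bounded size.

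### C.5 Resampling the Movable Features

Let $\gamma$ be the standard Gaussian on $U$. For diffuse symmetric $H$, Taylor expansion and (6) give, under $\gamma$,

$$\log\frac{d\mathcal N(0,I+H)}{d\gamma}(u)=\tfrac12(u^\top Hu-\operatorname{tr}H)-\tfrac14\operatorname{tr}H^2+o_P(1).\tag{7}$$

For $H=Q(\theta)$, the right side is $\langle\theta,F(u)\rangle-|\theta|^2/2+o_P(1)$. These densities have second moment $\det(I-H^2)^{-1/2}$, which is bounded.

The following map resets the movable quadratic features of $u$ to approximately $\theta$:

$$\Psi(u,\theta)=u+B\big(\theta-F^0(u)\big)u.$$

**Lemma C.4.** *Let $u\sim\gamma_i^\infty:=\mathcal N(0,I+Q(\theta_i^\infty))$ and $\theta\sim\mathcal N(\theta_i^0,I)$ be independent. Then*

$$F(\Psi(u,\theta))=(\theta,F^\infty(u))+o_P(1),$$

*and the law of $\Psi(u,\theta)$ is within $o(1)$ of $\gamma_i$ in total variation.*

*Proof.* The difference $F_l(u+B(\delta)u)-F_l(u)$ is a quadratic polynomial in $\delta$. Applying (6) to its coefficients shows that, uniformly for bounded $\delta$, it equals $\operatorname{tr}Q_lB(\delta)+o_P(1)$. This trace is $\frac12\operatorname{tr}Q_lQ(\delta)$, which is $\delta_l$ for movable $l$ and $0$ for frozen $l$. The vector $\theta-F^0(u)$ has bounded second moment, so the first claim follows.

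Let $\phi$ be the standard Gaussian density on the movable indices. Let $L=d\gamma_i/d\gamma$, and let $L_\delta$ be the $\gamma$-density of $(I+B(\delta))u$. Fix $M>0$ and substitute $\delta=\theta-F^0(u)$. The law of $\Psi(u,\theta)$ dominates the measure with $\gamma$-density

$$x\mapsto\int_{|\delta|\le M}L_\delta(x)\,\phi\Big(\delta+F^0\big((I+B(\delta))^{-1}x\big)-\theta_i^0\Big)\,d\delta.$$

The covariance of $(I+B(\delta))u$ is $I+Q(\theta_i^\infty)+Q(\delta)$, up to a matrix of Frobenius norm $o(1)$. By (7),

$$\log L_\delta=\langle\theta_i^\infty,F^\infty\rangle-\tfrac12|\theta_i^\infty|^2+\langle\delta,F^0\rangle-\tfrac12|\delta|^2+o_P(1).$$

By (6), the argument of $\phi$ is $F^0(x)-\theta_i^0+o_P(1)$. Completing the square, the integrand equals

$$L(x)\,\phi(\delta-F^0(x))\,r_\delta(x),\qquad r_\delta=1+o_P(1),$$

uniformly in $|\delta|\le M$. The convergence of $r_\delta$ holds under $\gamma$. It also holds under $\gamma_i$, because $L$ is bounded in $L^2(\gamma)$. One minus the total variation distance is therefore at least

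$$\mathbb E_{\gamma_i}\int_{|\delta|\le M}\min(1,r_\delta)\,\phi(\delta-F^0)\,d\delta=\mathbb E_{\gamma_i}\int_{|\delta|\le M}\phi(\delta-F^0)\,d\delta-o(1).$$

Since $F^0$ has bounded second moment under $\gamma_i$, the last expectation tends to $1$ uniformly as $M\to\infty$. ∎

For $\omega=(v^\infty,u)$ and $t=(v^0,\theta)$, put $h(\omega,t)=v^\infty+v^0+\Psi(u,\theta)$. Then

$$h(\omega,t)-h(\omega,t')=(v^0-v'^0)+B(\theta-\theta')u.$$

This vector lies in the bins $p<n$, and its two terms are $S_0$-orthogonal. Since $\Gamma S_0\Gamma=\Gamma\preceq S_0^{-1}$,

$$|h(\omega,t)-h(\omega,t')|_S\le(1+2\eta)\|t-t'\|\qquad\text{whenever }u\in\mathcal G.\tag{8}$$

The next lemma says that, given the frozen cube, all components can use the same $\omega$.

**Lemma C.5.** *There are laws $\Omega_\kappa$ that do not depend on $i$, and laws $\nu_i$ on pairs $(\kappa,t)$, with the following property. Draw $(\kappa,t)\sim\nu_i$ and then $\omega=(v^\infty,u)\sim\Omega_\kappa$. These can be coupled with $h\sim\mathcal N(m_i,I+H_i)$ so that, with probability $1-O(\eta)$:*

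*(a) $u\in\mathcal G$ and $|h-h(\omega,t)|_S\le\eta$;*

*(b) $\Pi_Uh\in\mathcal G$, $\|t(h)-t\|\le2\eta$ and $t^\infty(h)\in\kappa^-$.*

*Proof.* At a total variation cost of $O(\eta)$, we may take $h=v+\Psi(u,\theta)$. Here $v$ has its $\hat P_i$ law, $u$ and $\theta$ are as in Lemma C.4, and all three are independent. Let $\kappa=\kappa_1\times\kappa_2$ be the cube containing $(v^\infty,F^\infty(u))$. Define

$$\Omega_\kappa=\operatorname{Unif}(\kappa_1)\otimes\gamma(\,\cdot\mid F^\infty\in\kappa_2).$$

*The quadratic part.* By (7) and uniform integrability, the $\gamma$-density of $u$ is within $o(1)$ in $L^1$ of $\exp(\langle\theta_i^\infty,F^\infty\rangle-|\theta_i^\infty|^2/2)$. The exponent varies by at most $C_2\alpha\sqrt{k_\infty}\le\eta$ within a cube. So at cost $O(\eta)$ we may take the law of $u$ given $\kappa_2$ to be $\gamma(\,\cdot\mid F^\infty\in\kappa_2)$.

*The linear part.* Split $v^0=v^-+v^+$, where $v^-$ is the part in the bins with $s_p<2C_1$. By (3), $I+H_i\succeq I/C_1-S^{-1}$. Since $\beta\le1/(4C_1)$, the covariance of $(v^+,v^\infty)$ is at least $I/(4C_1)$. Each partial derivative of its density therefore has $L^1$ norm at most $\sqrt{4C_1}$.

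Averaging that density over the cubes $\kappa_1$, one coordinate at a time, changes it by at most $\alpha k_\infty\sqrt{4C_1}\le\eta$ in $L^1$. So we may take $v^\infty$ to be uniform on $\kappa_1$ and independent of $v^+$ given $\kappa_1$.

We keep the conditional law of $v^-$. It has the form $v^-=J(v^+,v^\infty)+\chi$, with $\chi$ independent of $(v^+,v^\infty)$ and $\|J\|_{\rm op}\le\sqrt{4KC_1}$. Let $\bar v^-$ be the same expression with $v^\infty$ replaced by the center of $\kappa_1$. Then

$$|v^--\bar v^-|_S\le\sqrt{4C_1}\,\sqrt{4KC_1}\,\alpha\sqrt{k_\infty}\le\eta.$$

Put $t=(\bar v^-+v^+,\theta)$, and let $\nu_i$ be the law of $(\kappa,t)$. Given $(\kappa,t)$, the pair $\omega$ has law $\Omega_\kappa$.

*The stated events.* The distance bounds follow from the last display and Lemma C.4. Both memberships in $\mathcal G$ follow from (6). It remains to check that $t^\infty(h)\in\kappa^-$.

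The strips $\kappa\setminus\kappa^-$ occupy a fraction at most $2\eta$ of each cube. Under $\gamma_i$, the vector $F^\infty$ is asymptotically $\mathcal N(\theta_i^\infty,I)$, by Lyapunov's theorem applied to its linear combinations. The averaging bound above applies to this Gaussian as well as to $v^\infty$. So $t^\infty(h)$ avoids all strips with probability $1-O(\eta)$. By Lemma C.4 it is within $o_P(1)$ of a point of $\kappa$. Hence it lies in $\kappa^-$ with probability $1-O(\eta)$. ∎

### C.6 Proof of the Theorems

**The graph.** Under $\hat P_i$, the feature vectors have bounded dimension and bounded second moments. We can therefore choose boundedly many cubes $\kappa$ and boundedly many grid points $a$ such that, under each component and with probability $1-O(\eta)$, $t^\infty(h)$ lies in one of the cubes and $\|t(h)-a\|\le\eta$ for some $a$.

The *cell* $(i,\kappa,a)$ is the set of $x\in T_i$ such that:

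- $\Pi_Uh\in\mathcal G$ and $t^\infty(h)\in\kappa^-$;
- $a$ is the first grid point, in a fixed order, with $\|t(h)-a\|\le\eta$.

Its label is $y_i$ and its weight is $\pi_iP_i'(\text{cell})$. The cells of one component are disjoint. Join $(i,\kappa,a)$ and $(j,\kappa',a')$ by an edge when they belong to the same cluster, $y_i\ne y_j$, $\kappa=\kappa'$, and

$$\big(\|a-a'\|^2+o_{ij}^2\big)^{1/2}<1-15\eta.$$

The number of vertices is bounded in terms of $K$ and $\eta$.

**Every classifier gives an independent set.** Let $A_i$ be the set of $x$ such that a given classifier equals $y_i$ on $\mathbb B(x,1/2)$. Points of differently labeled sets are more than $1$ apart. By inner regularity, we may take the sets compact at a loss of at most $\eta$.

Fix a cluster and apply Lemma C.3(c). For $\omega=(v^\infty,u)$ with $u\in\mathcal G$, let $D_i(\omega)$ be the set of $t$ such that $h(\omega,t)$ is within $S$-distance $\eta$ of $A_i^\flat$. If $u\notin\mathcal G$, let $D_i(\omega)$ be empty. By (8), for $y_i\ne y_j$,

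$$\big(\|t-t'\|^2+o_{ij}^2\big)^{1/2}\ge\frac{1-7\eta}{1+2\eta}\ge1-9\eta\qquad(t\in D_i(\omega),\ t'\in D_j(\omega)).\tag{9}$$

By Lemma C.5(a), the event $t\in D_i(\omega)$ has probability at least $P_i(A_i)-O(\eta)$. Given $\kappa$, the law of $\omega$ depends on neither $i$ nor $t$. For each cube we can thus fix one value $\omega_\kappa$ that does at least as well as the average. Summing over the cluster,

$$\sum_i\pi_i\,\nu_i\{(\kappa,t):t\in D_i(\omega_\kappa)\}\ge\sum_i\pi_iP_i(A_i)-O(\eta).$$

Select the cell $(i,\kappa,a)$ if $a$ is within $3\eta$ of $D_i(\omega_\kappa)$. By (9), the selected cells form an independent set. By Lemma C.5(b), their weight is at least the left side above minus $O(\eta)$. There are no edges between clusters, so

$$\mathsf W\ge1-R^*(1/2)-O(\eta).\tag{10}$$

**Every independent set gives a classifier.** Let $C=(i,\kappa,a)$ and $C'=(j,\kappa',a')$ be nonadjacent cells of one cluster with different labels. We claim that they are $(1-41\eta)$-separated.

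Suppose $\kappa\ne\kappa'$. Some frozen feature has a gap of at least $2\alpha'$ between the two cells. On both cells, its gradient in $h$ lies in the frozen bins and has norm at most $2$. Its gradient in $x$ therefore has norm at most $2/\sqrt\Lambda=2\alpha'$. By Lemma C.1(b), the cells are $1$-separated.

Suppose $\kappa=\kappa'$. Write $a-a'=(\delta_v,\delta)$ and $\rho=\|a-a'\|$. Let $q(h)$ be the inner product of $a-a'$ with $t(h)$ associated with the norm $\|\cdot\|$. Its gradient in $h$ is $S_0\delta_v+Q(c\delta)u$. By the definition of $\mathcal G$ and $S^{-1}\preceq S_0^{-1}$, on both cells

$$|S^{-1/2}\nabla_hq|^2\le(1+2\eta)\rho^2.$$

Also $\inf_Cq-\sup_{C'}q\ge\rho^2-2\eta\rho$. Applying (2) in the norm $|\cdot|_S$ gives quadratics with $f_1(h)+g_1(h')\le|h-h'|_S^2$ and

$$\inf_Cf_1+\inf_{C'}g_1\ge2\rho^2-4\eta\rho-(1+2\eta)\rho^2\ge(1-4\eta)\rho^2-2\eta.$$

Add the quadratics of Lemma C.3(b) and divide by $1+4\eta$. The resulting pair sums to at most $|x-x'|^2$. The sum of its infima is at least

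$$\frac{(1-4\eta)(\rho^2+o_{ij}^2)-3\eta}{1+4\eta}\ge\frac{(1-4\eta)(1-15\eta)^2-3\eta}{1+4\eta}\ge1-41\eta.$$

This proves the claim.

Now take an independent set of weight $\mathsf w$, and use its cells as the indices in Definition 2.1. For cells in one cluster, obtain $\psi_{CC'}$ from the claim and Lemma C.1(a). For cells in different clusters, apply Lemma C.1(a) to $Z_i$ and $Z_j$. Call the resulting classifier $\hat g$.

Couple $X\sim P_i$ with $X'\sim P_i'$ as in Lemma C.3(a). If $X\in Z_i$, $|X-X'|\le\eta$ and $X'$ lies in a selected cell of component $i$, then $X$ is certified at radius $(1-44\eta)/2$. Hence

$$R_{\rm cert}\big(\hat g,(1-44\eta)/2\big)\le1-\mathsf w+(2K+1)\eta.\tag{11}$$

Inequalities (10) and (11) prove Theorem 3.1.

**The algorithm.** All thresholds come from finite lists determined by $K$ and $\eta$. The clusters, offsets, features and quadrics are given above by $O_*(1)$ matrix products, inversions and eigendecompositions. The lower bounds on the infima needed in Lemma C.1(a) are also explicit. Testing membership in a cell takes $O_*(d^2)$ operations.

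With $O_*(1)$ samples from each $P_i'$, we estimate all weights to total error $\eta$, with probability at least $0.99$. Exhaustive search finds an independent set of largest estimated weight $\hat{\mathsf w}$. Return its classifier and $\hat R=1-\hat{\mathsf w}+(2K+2)\eta$. Inequalities (10) and (11) give Theorem 4.1. ∎

## D Proof of Corollary 4.2

**Case 1.** Put $\tau=\eta^2/4$, and run the algorithm at radius $\epsilon/(1-\tau)$ with accuracy $\tau$. Since $R^*$ is nondecreasing with values in $[0,1]$,

$$\int_0^\infty\big[R^*(\epsilon/(1-\tau))-R^*(\epsilon)\big]\frac{d\epsilon}{\epsilon}\le\log\frac1{1-\tau}\le2\tau.$$

So the bracket exceeds $\eta/2$ only on a set of logarithmic measure at most $\eta$.

**Case 2.** Normalize $2\epsilon=1$, and let $A_i$ be the robustly correct sets of any classifier. Within a cluster, take $\xi\sim\mathcal N(0,S)$ and $\tau<1/2$. For $X\sim P_i$, the law of $\sqrt{1-\tau}X+\sqrt\tau\xi$ is within $O_{K,\eta,A}(\tau)$ of $P_i$ in total variation. This follows from (1), (3) and $\Sigma_i\succeq I/(4A^2)$.

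For some fixed $\xi$, the sets $\{x:\sqrt{1-\tau}x+\sqrt\tau\xi\in A_i\}$ therefore have weighted mass at least that of the $A_i$, minus $O_{K,\eta,A}(\tau)$. Points of differently labeled sets are more than $(1-\tau)^{-1/2}$ apart. Intersecting with the sets $Z_i$ separates different clusters. Hence

$$R^*\big(\epsilon/\sqrt{1-\tau}\big)\le R^*(\epsilon)+2K\eta+O_{K,\eta,A}(\tau).$$

Choose $\tau$ small and run the algorithm at radius $\epsilon/\sqrt{1-\tau}$ with accuracy $\tau/2$. Since $1-\tau/2\ge\sqrt{1-\tau}$, the certified radius is at least $\epsilon$. Rescaling $\eta$ finishes the proof. ∎

## E Proof of Proposition 4.3

It is NP-hard to approximate the independence number $\iota$ of a cubic graph within some constant factor greater than one [1]. Given such a graph on $K$ vertices, let $\mu_i\in\{0,1\}^d$ be the edge-incidence vector of vertex $i$, where $d=3K/2$. Adjacent means are at distance $2$, and all other pairs are at distance $\sqrt6$.

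Use distinct labels, equal weights and $\epsilon=1.15$. For $\eta_0\le0.01$, take $\Sigma_i=\eta_0I/(10^4d)$. A sample is then within $0.01$ of its mean with probability at least $1-\eta_0$.

Consider either radius $\epsilon$ or $(1-\eta_0)\epsilon$. The components that have a robustly correct point within $0.01$ of their mean form an independent set. Conversely, for any independent set, one classifier is robustly correct on all of its balls of radius $0.01$. Thus $1-\hat R$ is within $2\eta_0$ of $\iota/K$. Since $\iota\ge K/4$, a small enough $\eta_0$ gives the forbidden approximation. ∎

## F Proof of Corollary 5.1

By Pinsker's inequality, the probabilities of any event under $P$ and $Q$ differ by at most $\sqrt{\delta/2}$. For any head $g$, Theorem 4.1 gives

$$\mathrm{CertAcc}\big(\hat g,(1-\eta)r\big)\ge1-R_Q^*(Lr)-\eta-\sqrt{\delta/2}\ge\mathrm{CertAcc}(g,r)-\eta-2\sqrt{\delta/2},$$

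where $R_Q^*$ is the adversarial Bayes risk of $Q$. Taking the supremum over $g$ proves the claim. ∎
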